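# Near-Optimal Congestion for Online Service Chain Routing With Local Route Repairs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An online algorithm that never changes a route can be forced to a congestion $\Omega(\log m)$ times the optimum, where $m$ is the number of links and nodes. We show that this loss disappears if routes may be repaired locally, at unit cost per inserted or deleted hop. We give a randomized polynomial-time algorithm for any directed or undirected network and any sequence of arrivals and departures fixed in advance. It receives hop bounds and a congestion target that is achievable and that no single request exceeds. It keeps every expected load within a factor $1+\epsilon$ of the target, and every route within a factor $1+\epsilon$ of its hop bound. For fixed $\epsilon$, its expected number of hop changes is within a polylogarithmic factor of that of any offline solution meeting the target and the bounds. If requests are small and packets skip loops, the realized congestion is also near the target with high probability. For permanent requests no target is needed, and polylogarithmically many changes per allowed hop suffice on average. Counting hops is essential: with $R\ge2$ reroutings per request, each of arbitrary extent, the competitive ratio is still $\Omega(\log m/\log R)$.**

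***Index Terms*—Network function virtualization, service chain routing, online algorithm, recourse, edit distance.**

## I. Introduction

In a virtualized network, the traffic of a service passes through an ordered chain of functions, each available at several nodes. The operator chooses the instances and the walk that joins them as requests arrive. A good choice keeps congestion low and walks short.

Gao and Rouskas [1] gave an $O(\log m)$-competitive algorithm for the congestion of permanent requests, and a rule that favors walks with few hops. They left finite holding times open. Their ratio is asymptotically optimal when decisions are irrevocable. A software-controlled network, however, can revise a route by replacing a few forwarding rules. We ask how much revision is needed to remove the logarithm.

The answer depends on how revision is counted.

- **Hop changes (Theorem 7).** Requests arrive and depart in a sequence fixed in advance, and none alone exceeds a given congestion target. We meet the target in expectation, and the hop bounds always, up to a factor $1+\epsilon$. For fixed $\epsilon$, the expected number of hop changes is polylog-competitive against every offline solution that meets them exactly.
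- **Permanent requests (Corollary 8).** If each request contributes at most an $O(\epsilon^2/\log m)$ fraction of the optimum, and packets skip loops, the congestion at each time is within $1+O(\epsilon)$ of the current optimum with high probability. The amortized cost is polylogarithmic per allowed hop.
- **Whole reroutings (Theorem 9).** With polylogarithmically many reroutings per request, the ratio remains $\Omega(\log m/\log\log m)$, even for tiny permanent requests on a star.

The main step is an algorithm that tracks a changing walk under edit distance (Theorem 5). There are exponentially many walks, so general switching-cost algorithms lose a factor polynomial in the walk length. We split a walk recursively at intermediate points and learn each splitting point separately. We then show that every slowly edited walk has splitting points that rarely change. Choosing them requires knowledge of the future, but they are needed only in the analysis.

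Section II discusses earlier work, and Section III defines the problem. Section IV presents and analyzes the algorithm. Section V proves the lower bound, and Section VI concludes.

## II. Related Work

The irrevocable algorithm of [1] builds on the virtual circuit algorithm of Aspnes *et al.* [2]. For circuits of unknown duration, Awerbuch *et al.* [3] obtain a logarithmic ratio with logarithmically many reroutings. Constant and $1+\epsilon$ ratios with little recourse are known for assignment and single-commodity flow problems [4], [5]. Those results do not cover requests with distinct sources and destinations.

The closest work is that of Bhattacharya *et al.* [6], who maintain fractional solutions to changing packing and covering constraints with competitive recourse. Buchbinder *et al.* [7] had earlier treated covering constraints with service and movement costs. Our benchmark and our $1+\epsilon$ slack follow [6]. That framework can be applied to routing in two ways. With one variable per route, its ratio grows linearly with the hop bound. With one variable per link, it maintains fractional reservations that support a flow, but it does not control how a path inside the reservations changes. We maintain one walk per request and lose only polylogarithmic factors in the hop bound. We know of no earlier result of this kind.

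Several of our ingredients have precedents. The local learning rule is a variant of the share algorithms of Herbster and Warmuth [8], which Blum and Burch [9] applied to switching costs. Learners are composed along a tree in [10], [11]. Recursion on the midpoint of a path goes back to Savitch [12], and Kumabe and Yoshida [13] use random pivots to make shortest paths insensitive to perturbations. Reserving slack at every level comes from sparse tables [14]. Our lower bound interleaves many copies of the construction of Azar *et al.* [15].

## III. Network Model and Problem Formulation

### A. Network Model

The network is a simple directed or undirected graph with $n$ nodes. Its links and nodes are called *resources*. There are $m$ resources, and resource $r$ has capacity $c(r)>0$. The nodes hosting each function are given.

### B. Service Chain Request

As in [1], request $i$ has a source, a destination, an ordered list of $k_i$ functions, a processing demand for each function, and a traffic demand for each of its $k_i+1$ segments. It also has a hop bound $h_i\le(k_i+1)n$.

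The *route graph* of the request has a *state* $(v,k)$ for each node $v$ and each $0\le k\le k_i$. It has two kinds of arcs, both called *hops*:

- A link hop $(u,k)\to(v,k)$ exists if a link can carry traffic from $u$ to $v$.
- A processing hop $(v,k-1)\to(v,k)$ exists if $v$ hosts the $k$-th function.

Each hop uses one resource. Its *load* is the corresponding demand divided by the capacity of that resource.

A *route* is a walk from $(\text{source},0)$ to $(\text{destination},k_i)$. We assume that these states differ and that some route has at most $h_i$ hops. We write $|P|$ for the number of hops of $P$.

### C. Loads and Repairs

The load of a route on a resource is the total load of its hops there, counted with multiplicity. The *edit distance* between two walks is the least number of hop insertions and deletions that turns one sequence of hops into the other. Replacing a route costs the edit distance, and setting up $P$ costs $|P|$. Tearing down routes would at most double the total, so we ignore it.

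A route may visit a state twice. We say that *packets skip loops* if they leave each state along the last hop of the route that starts there, and stop at the final state. They then follow a simple path made of hops of the route. This needs one forwarding rule per state, and an insertion or deletion affects at most one rule. We use loop skipping only to pass from expected loads to realized loads.

### D. Problem Formulation

Each event $t=1,2,\dots$ is an arrival or a departure. It comes with a congestion target $\lambda_t>0$, which may be constant. The sequence does not depend on the algorithm's random choices.

For each active request and each resource, sum over the segments and functions of the request the load that one hop would place on the resource. Let $\rho_t$ be the largest such sum after event $t$. A loop-free route places at most $\rho_t$ on any resource. We assume
$$\rho_t\le\lambda_t, \tag{1}$$
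which corresponds to the assumption on single requests in [1].

A *benchmark* assigns to every active request $i$, after every event $t$, a route with at most $h_i$ hops, so that every resource has load at most $\lambda_t$. It knows the future. It may also be random, in which case only its expected loads must be at most $\lambda_t$. Let $B_0$ be the expected total number of hops in its initial routes, and $B_1$ the expected total edit distance of its later changes. We assume that a benchmark exists.

Throughout, $0<\epsilon\le1/2$.

## IV. Online Routing Algorithm

We first construct a procedure that adapts one route to a sequence of prices. We then apply it to all requests, placing prices on overloaded resources.

### A. Definitions

Fix a request with hop bound $h$ and $\nu$ states, and set
$$H=\lfloor(1+\epsilon)h\rfloor,\qquad D=\max\{1,\lceil\log_2H\rceil\},\qquad \eta=\frac{\epsilon}{30D},\qquad \gamma=\frac{\epsilon}{6D},$$
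$$\Lambda=\ln(\nu H/\eta^2),\qquad Z=3\Lambda/\eta,\qquad A=32ZD/\epsilon .$$
Note that $\Lambda=O(\log(\nu/\epsilon))$.

*Subproblem:* For $s\ge2$, write $s'=\lfloor s/2\rfloor$ and $s''=\lceil s/2\rceil$. The *sizes* are the numbers obtained from $H$ by repeating these operations. There are at most $2(D+1)$ sizes.

A subproblem is a triple $x=(u,v,s)$ in which $s$ is a size and state $v$ can be reached from state $u$ in at most $s$ hops. Its *depth* is $\lceil\log_2s\rceil$. For $s\ge2$, a *pivot* of $x$ is a state $a$ such that
$$x'_a=(u,a,s')\quad\text{and}\quad x''_a=(a,v,s'')$$
are subproblems. A pivot always exists, and both children have smaller depth than $x$. We store a distribution $p_x$ on the pivots, initially uniform.

*Sample:* If $s=1$, a sample of $x$ is the unique walk from $u$ to $v$ with at most one hop. If $s\ge2$, we draw $a$ from $p_x$ and concatenate independent samples of $x'_a$ and $x''_a$. A sample has at most $s$ hops. We store it together with its tree of pivots.

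*Price Step:* A price vector $w$ gives each hop a price in $[0,1/H]$. Let $w(P)$ be the total price of a walk $P$, and let $w(x)$ be the expected price of a sample of $x$. For $s\ge 2$,
$$w(x,a):=w(x'_a)+w(x''_a)\le1,\qquad w(x)=\sum_a p_x(a)\,w(x,a).$$
A price step computes all these values and then updates all distributions simultaneously. With $\beta=\eta/s$, the rule is
$$p_x(a)\leftarrow p_x(a)\bigl(1-\beta w(x,a)\bigr)+\beta w(x)\,q_x(a), \tag{2}$$
where $q_x$ is $(1-\eta)p_x$ plus $\eta$ times the uniform distribution on the pivots.

A stored sample of $x$ with pivot $a$ is updated as follows. With probability $\beta w(x,a)$, we draw a new pivot from $q_x$ and take fresh samples of its children from the updated distributions. Otherwise we keep $a$ and update the two stored child samples recursively and independently. Samples of size 1 do not change.

*Lemma 1:* After a price step, the stored sample of $x$ is distributed as a sample under the updated distributions. If $x$ has depth $j$, the expected edit distance of the update is at most $2\eta j\,w(x)$.

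*Lemma 2:* Let $x$ have size $s\ge2$. For every pivot $a$ and every interval $I$ of price steps,
$$\sum_{\tau\in I}w_\tau(x)\le(1+6\eta)\sum_{\tau\in I}w_\tau(x,a)+Zs .$$

The proofs are in the Appendix. Here $w_\tau(x)$ and $w_\tau(x,a)$ are evaluated just before the update of step $\tau$.

*Usable Length:* To absorb insertions, the analysis leaves part of each subproblem unused. Define
$$\phi(1)=1,\qquad \phi(s)=\phi(s')+\phi(s'')-3\lfloor\gamma s\rfloor .$$
Induction gives $s\ge\phi(s)\ge s(1-3\gamma\lceil\log_2s\rceil)$. Hence $\phi(s)\ge s/2$. Moreover,
$$\phi(H)\ge H-\epsilon H/2\ge H-\epsilon h>h-1 .$$
Since $\phi(H)$ is an integer, $\phi(H)\ge h$.

The *movement* of a sequence of walks is the sum of the edit distances between consecutive walks. The next lemma shows that a pivot needs to change only once per $\gamma s$ units of movement.

*Lemma 3:* Let $s\ge2$. Consider a sequence of walks from $u$ to $v$, each with at most $\phi(s)$ hops, and with movement $\Gamma$. The sequence can be divided into at most $1+\Gamma/(\gamma s)$ intervals with the following properties.

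1. Within an interval, all walks can be split at one common state into a prefix of at most $\phi(s')$ hops and a suffix of at most $\phi(s'')$ hops.
2. The movements of the prefixes and suffixes within the intervals sum to at most $\Gamma$.

*Proof:* Put $e=\lfloor\gamma s\rfloor$. Form the intervals greedily, extending each as long as its movement is at most $e$. Every interval but the last, together with the transition that follows it, has movement at least $e+1>\gamma s$. This bounds the number of intervals.

Fix an interval, and fix a shortest list of insertions and deletions for each of its transitions. There are at most $e$ operations in total. Let the first walk have $b$ hops. If $b+e\le\phi(s'')$, split every walk at $u$, with an empty prefix.

Otherwise, consider the hops of the first walk at the positions $z$ satisfying
$$b+e-\phi(s'')\ \le\ z\ \le\ \min\{b,\ \phi(s')-e\}.$$
The lower limit is at least 1. The number of these positions is
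$$1+\min\{\phi(s'')-e,\ \ \phi(s')+\phi(s'')-b-2e\}\ \ge\ 1+e .$$
The inequality uses $\phi(s'')\ge s/4\ge2e$ and $b\le\phi(s)$. At most $e$ hops are deleted during the interval, so one of these hops survives throughout.

Split every walk just after the surviving hop. The splitting state is always the head of that hop. The prefix has at most $z+e\le\phi(s')$ hops, and the suffix has at most $b-z+e\le\phi(s'')$ hops. Each operation acts on only one side of the split, which gives the second property. □

*Lemma 4:* Let $x=(u,v,s)$ have depth $j$, and let $I$ be an interval of price steps. For every sequence $(P_\tau)_{\tau\in I}$ of walks from $u$ to $v$ with at most $\phi(s)$ hops and movement $\Gamma$,
$$\sum_{\tau\in I}w_\tau(x)\le(1+6\eta)^j\Bigl[\sum_{\tau\in I}w_\tau(P_\tau)+Zjs+\frac{Zj^2\Gamma}{\gamma}\Bigr].$$

*Proof:* We use induction on $j$. If $j=0$, the walk is unique and equality holds.

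Otherwise, apply Lemma 3 to obtain $k\le1+\Gamma/(\gamma s)$ intervals. In each interval the splitting state $a$ is a pivot, because $\phi$ never exceeds its argument. Apply Lemma 2 to $a$. Then apply the induction hypothesis to $x'_a$ with the prefixes and to $x''_a$ with the suffixes. Summing over the intervals bounds the left side by
$$(1+6\eta)^j\Bigl[\sum_{\tau\in I}w_\tau(P_\tau)+kZ(j-1)s+\frac{Z(j-1)^2\Gamma}{\gamma}\Bigr]+kZs .$$
The claim follows from $ks\le s+\Gamma/\gamma$ and $j+(j-1)^2\le j^2$. □

*Epoch:* The hop bound may be far larger than the length of a good route. We therefore start with a small size and increase it gradually.

Consider the distinct numbers $H,\lceil H/2\rceil,\lceil H/4\rceil,\dots,1$. Let $s_0<s_1<\dots$ be those that are at least the length of a shortest route. In epoch $k$, the *root* is the subproblem of size $s_k$ joining the initial and final states. The installed route is its stored sample.

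The *charge* of a price step is $w(\text{root})$. If $s_k<H$, epoch $k$ ends as soon as its charges total at least $As_k$. We then install a fresh sample of the next root. All distributions, charges and epochs are deterministic functions of the prices.

*Theorem 5:* Let $w_1,\dots,w_T$ be price vectors that do not depend on the random choices, and let $S$ be the total charge. For every sequence $P_0,\dots,P_T$ of routes with at most $h$ hops and movement $\Gamma$,
$$S\le\Bigl(1+\frac\epsilon2\Bigr)\sum_{\tau=1}^Tw_\tau(P_\tau)+O(\epsilon^{-2}\Lambda)\bigl(D^2|P_0|+D^4\Gamma\bigr). \tag{3}$$
The expected number of hop changes, including the set-up, is at most $2|P_0|+\epsilon S$.

*Proof:* See the Appendix. □

### B. Online Algorithm

Every request runs the procedure above with its own parameters and independent random choices. Let $y_i(r)$ be the expected load of the route of request $i$ on resource $r$. This value is computed from the stored distributions and does not depend on the sampled route.

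**Algorithm 1** Online Routing With Local Repairs

*Input:* event $t$ and target $\lambda_t$. *Output:* a route for every active request.

1. If a request departs, remove it. If a request arrives, initialize its subproblems and sample its route.
2. Let $\bar H$ be the largest value of $H$ among the active requests.
3. While some resource $r$ has $\sum_i y_i(r)>(1+\epsilon)\lambda_t$:
   - Give each hop that uses $r$ a price equal to its load divided by $\bar H\lambda_t$. Give all other hops price zero.
   - Perform one price step for every active request, and advance its epoch if required.
4. Install the resulting routes.

Ties are broken by a fixed rule. By (1), every price is at most $1/\bar H$, as a price step requires. The entire sequence of prices is determined by the input, so Theorem 5 applies to each request.

### C. Performance Analysis

From now on, $h$ and $\nu$ denote the largest hop bound and the largest number of states of any request. For a given benchmark, define
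$$Q=\epsilon^{-2}\log(\nu/\epsilon)\,\bigl[B_0\log^2(2h)+B_1\log^4(2h)\bigr].$$

*Lemma 6:* The total charge $\mathcal S$ of all requests, over any finite initial sequence of iterations of Step 3, is $O(Q/\epsilon)$.

*Proof:* In one iteration, the total charge is
$$\frac{\sum_i y_i(r)}{\bar H\lambda_t}>\frac{1+\epsilon}{\bar H}. \tag{4}$$
The expected total price of the benchmark's routes in that iteration is at most $1/\bar H$. Over all iterations, the benchmark therefore pays at most $\mathcal S/(1+\epsilon)$ in expectation.

Apply (3) to each request. Take $P_0$ to be its first benchmark route, and $P_\tau$ its benchmark route for the event during which step $\tau$ occurs. By the triangle inequality, skipping events does not increase the movement. Summing over requests and taking expectations over the benchmark gives
$$\mathcal S\le\frac{1+\epsilon/2}{1+\epsilon}\,\mathcal S+O(Q).$$
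Rearranging proves the lemma. □

*1) Time Complexity:* By (4), each iteration adds more than $1/(2h)$ to $\mathcal S$. Step 3 therefore terminates, and there are $O(hQ/\epsilon)$ iterations in total. For $T$ events, $B_0+B_1=O(hT^2)$.

A request has $O(\nu^2\log(2h))$ subproblems, each with at most $\nu$ pivots. The values $w(x)$ and $y_i(r)$ are computed in order of increasing size. The number of arithmetic operations is thus polynomial in $T$, $m$, $\nu$ and $1/\epsilon$.

*2) Competitive Ratio:* Let $U_t$ be the largest load actually carried by a resource after event $t$.

*Theorem 7:* Consider a sequence of events, fixed in advance, that satisfies (1) and has a benchmark. Algorithm 1 has the following properties.

1. Every route of request $i$ has at most $(1+\epsilon)h_i$ hops.
2. After every event $t$, every resource has expected load at most $(1+\epsilon)\lambda_t$, with loops counted in full.
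3. For every benchmark, the expected number of hop changes, including set-up, is $O(Q)$.
4. If packets skip loops, then for every $t$ and $0<\delta<1$, with probability at least $1-\delta$,
$$U_t\le(1+\epsilon)^2\lambda_t+\epsilon^{-1}\rho_t\ln(m/\delta). \tag{5}$$

*Proof:* A sample has at most $H$ hops, which gives the first property. The second is the stopping condition of Step 3, combined with Lemma 1.

By Theorem 5 and the triangle inequality, the expected number of changes is at most $2B_0+\epsilon\mathcal S$. This is $O(Q)$ by Lemma 6.

For the last property, fix a resource. Its realized load $X$ is a sum of independent contributions, one per request, each in $[0,\rho_t]$. Skipping loops only reduces loads, so $\mathbb EX\le\mu:=(1+\epsilon)\lambda_t$. By convexity,
$$\mathbb E\,e^{\epsilon X/\rho_t}\le\exp\bigl((e^\epsilon-1)\mu/\rho_t\bigr)\le\exp\bigl(\epsilon(1+\epsilon)\mu/\rho_t\bigr).$$
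Markov's inequality and a union bound over the resources give (5). □

Without loop skipping, the same proof gives (5) with $\rho_t$ replaced by the largest load that one installed walk can place on a resource. If traffic may be split, each request can follow its whole distribution, and the second property is then a deterministic guarantee.

We now return to the permanent requests of [1]. Let $L_t^*$ be the optimal congestion of the first $t$ requests subject to their hop bounds.

*Corollary 8:* Suppose that requests are permanent, their sequence is fixed in advance, and packets skip loops. There is a polynomial-time online algorithm, needing no targets, that uses at most $(1+\epsilon)h_i$ hops for request $i$. For every $t$, with probability at least $1-\delta$, it achieves
$$U_t\le(1+O(\epsilon))L_t^*+O\bigl(\epsilon^{-1}\rho_t\log(2m/\delta)\bigr).$$
Its expected number of hop changes is
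$$O\bigl(\epsilon^{-3}\log(1/\epsilon)\log(\nu/\epsilon)\log^4(2h)\bigr)\sum_i h_i .$$

*Proof:* Compute the optimal fractional congestion of the first $t$ requests. This is a linear program over flows in the route graphs, with states indexed additionally by hop count. Let $\kappa_t$ be the maximum of this value and $\rho_t$. It is nondecreasing and at most $L_t^*+\rho_t$. We may ignore initial requests with no demand, so $\kappa_t>0$.

Event $t$ belongs to *phase* $p=\lceil\log_{1+\epsilon}\kappa_t\rceil$. Run Algorithm 1 with $\lambda_t=(1+\epsilon)^{p+1}$. Then $\rho_t\le\lambda_t\le(1+\epsilon)^2\kappa_t$. It remains to exhibit an inexpensive benchmark.

For each phase $p$ that occurs, sample a routing $\mathcal R_p$ from an optimal fractional solution at the last event of that phase. Its expected loads are at most $(1+\epsilon)^p$. Put $J=\lceil\log_{1+\epsilon}(2/\epsilon^2)\rceil$. During phase $p$, a request that arrived in phase $q$ follows $\mathcal R_p$ if $p-q<J$, and follows $\mathcal R_q$ otherwise. Every expected load is at most
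$$(1+\epsilon)^p\Bigl(1+\sum_{j\ge J}(1+\epsilon)^{-j}\Bigr)\le(1+\epsilon)^{p+1}.$$
Each request changes its route at most $J$ times. Hence $B_0+B_1\le(2J+1)\sum_i h_i$, and Theorem 7 completes the proof. □

If the final optimum is known in advance and is used as a constant target satisfying (1), a static benchmark suffices. Theorem 7 then gives $O(\epsilon^{-2}\log(\nu/\epsilon)\log^2(2h))$ changes per hop actually used by the offline optimum.

## V. A Lower Bound for Whole Reroutings

Suppose instead that every change to a request counts as one *rerouting*, however many hops it affects. A polylogarithmic budget then gains little over irrevocable routing.

*Theorem 9:* For all integers $q\ge2$ and $R,M\ge1$, there is a star network with at most $(8R)^{2q}$ resources and a distribution over sequences of $N$ permanent requests with the following properties. Every sequence has $\rho_t\le1/M$ and optimal congestion at most 1. Every online algorithm that makes at most $RN$ reroutings in expectation has expected peak congestion at least $q/4$.

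*Proof:* Put $\Delta=8R$. A *column* is a pair $(y,z)$ with $y\in\{1,\dots,\Delta\}^q$ and $1\le z\le(\Delta/2)^{q-1}$. Each column has $2^q$ servers, named by the $q$-bit strings. It also has an independent, uniformly random *secret* string of $q$ bits.

The servers are the leaves of the star, and the center is the source and destination of every request. There are $2\Delta^{2q-1}$ servers, so there are at most $\Delta^{2q}$ resources. Servers have capacity $M$, every function needs one unit of processing, and link capacities are too large to matter. For each column and each bit prefix there is one function, hosted on the servers of that column whose names have that prefix.

*The requests.* Traverse the tree of prefixes of $y$ in depth-first order. On entering a prefix $\pi$ of length $g<q$, divide the values of $z$ into blocks of size $(\Delta/2)^g$. For each block, release $M2^{q-g-1}$ identical requests, said to be of *generation* $g$. Each has one function for every column $(y,z)$ with $y$ extending $\pi$ and $z$ in the block. That function is the one given by the first $g$ bits of the column's secret.

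Each generation has $M\Delta^{q-1}$ requests, so $N=qM\Delta^{q-1}$. A request can use a server only once, so $\rho_t\le1/M$.

*The optimum.* In each column, spread generation $g$ evenly over the $2^{q-g-1}$ servers whose names first differ from the secret at bit $g+1$. These sets of servers are disjoint for different generations. The congestion is 1.

*The online algorithm.* Consider a request of generation $g$ released at $\pi$, and a child $\pi'$ of $\pi$. There are $N\Delta$ such pairs. The request has $\Delta^{q-1}2^{-g}$ columns below $\pi'$. Let $X$ be the number of these in which it uses the server named by the secret, at the moment the traversal enters $\pi'$.

At that moment, the last $q-g$ bits of these secrets have not influenced the input. Thus $X$ is binomial with mean $\mu=\Delta^{q-1}2^{-q}\ge1$ and variance at most $\mu$. Since $(X-2\mu)^+\le(X-\mu)^2/(4\mu)$, we have $\mathbb E(X-2\mu)^+\le1/4\le\mu/4$.

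For each column $(y,z)$, count the functions on its secret server when the traversal reaches the leaf $y$. Let $Y$ be the sum of these counts. A pair contributes exactly $X$ to $Y$ unless its request is rerouted while the traversal is inside $\pi'$. Each rerouting spoils at most one pair, and a spoiled pair loses at most $2\mu+(X-2\mu)^+$. Therefore
$$\mathbb EY\ge\tfrac34N\Delta\mu-2\mu RN=\tfrac12N\Delta\mu=\tfrac12\,qM\Delta^{2q-1}2^{-q}.$$
There are $\Delta^{2q-1}2^{1-q}$ columns. The expected average count is thus at least $qM/4$, and each server has capacity $M$. □

For $R\ge2$, this is a ratio of $\Omega(\log m/\log R)$. If running time is ignored, the bound is tight when $N$ is polynomial in $m$ and $R\ge(1+\log_2N)^2$, by the logarithmic method of [16]. Write the number of requests seen so far in base $b=\lfloor\sqrt R\rfloor$, and keep one group of requests for each nonzero digit. Whenever a group changes, route it optimally by itself. There are at most $1+\log_bN$ groups, and each request is rerouted at most $b(1+\log_bN)\le R$ times.

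## VI. Concluding Remarks

For small requests, the logarithmic loss of online service chain routing can be removed with polylogarithmic repair work per hop. The same algorithm controls path lengths and handles unknown holding times. It cannot be replaced by a polylogarithmic number of reroutings per request.

Our bounds on repair work are amortized and hold in expectation, for inputs fixed in advance. We have not optimized the exponents. It remains open whether the installed walks can themselves be kept loop-free at similar cost, and whether the result extends to service graphs with branches.

## Appendix

### A. Proof of Lemma 1

We use induction on the depth. The case of depth 0 is trivial.

The old pivot is discarded with total probability $\beta w(x)$. The new pivot therefore has the distribution in (2). If the pivot is redrawn, its children are independent samples under the updated distributions by construction.

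If the pivot $a$ is kept, the same holds by induction. Indeed, the decision to keep it depends on $a$ and the deterministic number $w(x,a)$, and not on the stored child samples.

Redrawing costs at most $2s$. By induction, the expected edit distance is at most
$$\sum_a p_x(a)\bigl[2s\beta\,w(x,a)+2\eta(j-1)\,w(x,a)\bigr]=2\eta j\,w(x).\qquad\square$$

### B. Proof of Lemma 2

Let $S=\sum_{\tau\in I}w_\tau(x)$ and $L=\sum_{\tau\in I}w_\tau(x,a)$. We may assume $S>2$, since $Zs\ge2$. Let $I_0$ be the shortest prefix of $I$ on which the values $w_\tau(x)$ sum to at least 1. That sum is at most 2.

Write $p_\tau$ for $p_x(a)$ before step $\tau$. There are at most $\nu$ pivots, so (2) implies
$$p_{\tau+1}\ge p_\tau\bigl(1-\beta w_\tau(x,a)\bigr)\bigl(1+(1-\eta)\beta w_\tau(x)\bigr)+\frac{\eta\beta}{\nu}\,w_\tau(x).$$
Unroll this inequality over $I$, keeping only the additive terms from $I_0$. The final probability is at most 1, so
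$$1\ge\frac{\eta\beta}{\nu}\prod_{\tau\in I}\bigl(1-\beta w_\tau(x,a)\bigr)\prod_{\tau\in I\setminus I_0}\bigl(1+(1-\eta)\beta w_\tau(x)\bigr).$$
For $0\le z\le\eta$, we have $\ln(1-z)\ge-(1+\eta)z$ and $\ln(1+z)\ge(1-\eta)z$. Also $\ln(\nu/(\eta\beta))\le\Lambda$. Taking logarithms and dividing by $\beta$ gives
$$(1-\eta)^2(S-2)\le(1+\eta)L+s\Lambda/\eta .$$
Since $\eta\le1/4$, we have $(1-\eta)^2\ge1/2$ and $(1+\eta)/(1-\eta)^2\le1+6\eta$. Hence
$$S\le(1+6\eta)L+2+2s\Lambda/\eta\le(1+6\eta)L+Zs.\qquad\square$$

### C. Proof of Theorem 5

Let $\hat h=\max_\tau|P_\tau|$, so that $\hat h\le|P_0|+\Gamma$. The epoch sizes satisfy $s_0\le2|P_0|$ and $\tfrac32s_k\le s_{k+1}\le2s_k$. A completed epoch $k$ has charge at least $As_k$. It follows that
$$\sum_{k\text{ completed}}s_k\le\frac SA,\qquad\sum_{k\text{ started}}s_k\le2|P_0|+\frac{2S}A. \tag{6}$$

First consider the epochs with $\phi(s_k)<\hat h$. They have $s_k<H$, because $\phi(H)\ge h$. Each step has charge at most 1, so such an epoch has charge at most $As_k+1\le2As_k$. These epochs also have $s_k<2\hat h$, so their sizes sum to at most $6\hat h$. Their total charge is at most $12A\hat h$.

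Apply Lemma 4 to the root of every other epoch. We have $(1+6\eta)^D\le e^{\epsilon/5}\le1+\epsilon/4\le2$. Summing and using (6),
$$S\le\Bigl(1+\frac\epsilon4\Bigr)\sum_\tau w_\tau(P_\tau)+2ZD\Bigl(2|P_0|+\frac{2S}A\Bigr)+\frac{2ZD^2\Gamma}{\gamma}+12A\hat h .$$
The coefficient of $S$ on the right is $4ZD/A=\epsilon/8$. Moreover,
$$\frac{1+\epsilon/4}{1-\epsilon/8}\le1+\frac\epsilon2,\qquad ZD\le A=O(\epsilon^{-2}\Lambda D^2),\qquad \frac{ZD^2}{\gamma}=O(\epsilon^{-2}\Lambda D^4).$$
Rearranging proves (3).

The set-up costs at most $s_0\le2|P_0|$. Ending epoch $k$ costs at most $s_k+s_{k+1}\le3s_k$, so all epoch changes cost at most $3S/A$ by (6). By Lemma 1, the price steps cost at most $2\eta DS=\epsilon S/15$ in expectation. Since $A\ge32/\epsilon$, the total is at most $2|P_0|+\epsilon S$. □

## References

[1] L. Gao and G. N. Rouskas, "Congestion minimization for service chain routing problems with path length considerations," *IEEE/ACM Trans. Netw.*, vol. 28, no. 6, 2020.

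[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, no. 3, 1997.

[3] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts, "Competitive routing of virtual circuits with unknown duration," *J. Comput. Syst. Sci.*, vol. 62, no. 3, 2001.

[4] A. Gupta, A. Kumar, and C. Stein, "Maintaining assignments online: Matching, scheduling, and flows," in *Proc. SODA*, 2014.

[5] R. Krishnaswamy, S. Li, and V. Suriyanarayana, "Online unrelated-machine load balancing and generalized flow with recourse," in *Proc. STOC*, 2023.

[6] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," in *Proc. FOCS*, 2023.

[7] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. SODA*, 2014.

[8] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, no. 2, 1998.

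[9] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Mach. Learn.*, vol. 39, no. 1, 2000.

[10] Y. Bartal, A. Blum, C. Burch, and A. Tomkins, "A polylog(n)-competitive algorithm for metrical task systems," in *Proc. STOC*, 1997.

[11] C. Coester and J. R. Lee, "Pure entropic regularization for metrical task systems," in *Proc. COLT*, 2019.

[12] W. J. Savitch, "Relationships between nondeterministic and deterministic tape complexities," *J. Comput. Syst. Sci.*, vol. 4, no. 2, 1970.

[13] S. Kumabe and Y. Yoshida, "Lipschitz continuous algorithms for graph problems," in *Proc. FOCS*, 2023.

[14] A. Itai, A. G. Konheim, and M. Rodeh, "A sparse table implementation of priority queues," in *Proc. ICALP*, 1981.

[15] Y. Azar, J. Naor, and R. Rom, "The competitiveness of on-line assignments," *J. Algorithms*, vol. 18, no. 2, 1995.

[16] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, no. 4, 1980.
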